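\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\Pr{{\mathbb P}}
\def\expect{{\mathbb E}}
\def\ind{{\bf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Capacity of Polynomial Backoff in\\ Unslotted ALOHA with Variable Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unslotted ALOHA a collided packet is resent in full, and with a fixed retransmission rate, packets of exponential length can drive the throughput to zero. We determine how far backing off repairs this. We consider $M$ users with infinite buffers and Poisson arrivals of rate $\lambda$ each. The packet length distribution has an exponential tail of rate $\mu$, first attempts are immediate, and a collision aborts both packets at once. If the retransmission rate is halved after every collision, or decreases in any other superpolynomial way, the system is unstable at every positive load. If the rate after $k$ collisions is proportional to $k^{-a}$ with $a>1$, we find the exact stability threshold. At any load below one, $M\ge3$ users are stable if $a\lambda<\mu$ and unstable if $a\lambda>\mu$. For two users, $a$ is replaced by $a+1$. Thus, for exponential packets, quadratic backoff attains the full capacity of the channel with three or more users, but only two thirds of it with two. Strictly below the threshold, we also compute the power law exponents of the busy period, the delay and the number of transmissions. In contrast to the fixed rate case, they improve as the number of users grows.
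\end{abstract}

\section{Introduction}

ALOHA \cite{Abr70} lets several users share a channel without coordination. A user sends its packet and, if another transmission overlaps with it, waits for a random time and sends it again. In the unslotted version the users need no common clock, and the packets may have any length. The practical descendants of ALOHA add a backoff rule, which lowers the retransmission rate of a packet after each of its collisions. Variable packets and backoff have mostly been analyzed separately.

The early work on variable packets \cite{Fer77,BB80} deals with mean values. Jelenkovi\'c and Tan \cite{JT09} showed that the tail of the packet distribution can be decisive, because a packet keeps its length from one attempt to the next. They considered $M$ users with one packet buffers, a fixed retransmission rate $\nu$, and packets with an exponential tail of rate $\mu$. They proved that the delays follow power laws and that the throughput is positive if $\mu>(M-1)\nu$. They also proved that it is zero if $\mu<(M-1)\nu$ and new packets are generated at rate at least $\nu$. The underlying mechanism is that of jobs which restart after failures \cite{JT07,AFLRS08}, and it destabilizes processor sharing as well \cite{JS14}. The concluding section of \cite{JT09} suggests halving the rate after each collision as a possible remedy, and leaves open how to balance lighter tails against good throughput.

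The stability theory of backoff concerns slotted channels with packets of unit length. With finitely many buffered users, binary exponential backoff is stable at small loads \cite{GGMM88}. H{\aa}stad, Leighton and Rogoff \cite{HLR96} proved that superlinear polynomial backoff is stable at every load below one, and \cite{GM99} extends this to several channels. Recent work treats saturated users with exponential backoff \cite{CMB26}, and shows that no backoff protocol is stable for an infinite population \cite{GL26}, as conjectured in \cite{Ald87}. In all of these models a packet needs only one quiet slot. A packet of unbounded length needs an arbitrarily long silence, and we know of no earlier stability theorem for backoff that covers this case.

In this paper we add infinite buffers and backoff to the channel of \cite{JT09}. We first show that halving the rate fails: for packets with an exponential tail, it is unstable at every positive load (Corollary~\ref{cor:exp}). Our main result, Theorem~\ref{thm:main}, concerns the rates $\nu k^{-a}$ with $a>1$. For identical users with arrival rate $\lambda$ and mean packet length $\expect L$, the critical value of $\lambda$ is
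\begin{equation*}
\min\Big\{\frac1{M\expect L},\ \frac{\mu}{a}\Big\}\quad\text{if }M\ge3,
\qquad
\min\Big\{\frac1{2\expect L},\ \frac{\mu}{a+1}\Big\}\quad\text{if }M=2 .
\end{equation*}
It does not depend on $\nu$. In particular, for exponential packets and any $M\ge3$, quadratic backoff sustains every load below one, with no slots, no carrier sensing and no knowledge of $M$. Power laws persist below the critical value, and Theorems~\ref{thm:busy} and~\ref{thm:steady} give their exponents. For example, the number of transmissions of a packet has exponent $(M-1)\mu/\lambda$. The factor $M-1$, which is in the denominator of the exponents in \cite{JT09}, has moved to the numerator.

Informally, these formulas arise as follows. A packet of length $x$ that competes with a single active user needs about $e^{\lambda x}$ attempts, which take time $e^{(a+1)\lambda x}$. If two other users are active, they occasionally collide with each other so often that both fall silent, and the long packet passes much sooner. Hence a long stall requires $M-1$ long packets at once, which explains the exponents. The threshold $a\lambda=\mu$ has a different origin. A user that has waited for time $t$ pauses for about $t^{a/(a+1)}$ between attempts. Among that many packets of the other users, the longest can cause a stall of length about $t^{a\lambda/\mu}$. Thus successive stalls shrink if $a\lambda<\mu$, and they sustain each other if $a\lambda>\mu$.

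We use two earlier ideas. The first, from \cite{HLR96}, is that under superlinear backoff a successful user has a good chance to capture the channel. The second, from \cite{JT09}, is that long packets accumulate at the heads of the queues. Instead of constructing a Lyapunov function, we bound, on all time scales at once, the time during which two users actively contend.

The paper is organized as follows. Section~\ref{s:model} describes the model and gives the preliminary bounds. Section~\ref{s:stability} derives the stability condition, and Section~\ref{s:steady} the steady state distributions. Section~\ref{s:conclusion} concludes. The proofs of the lemmas are collected in Section~\ref{s:proofs}.

\section{Power Laws in ALOHA with Backoff and Variable Packets}\label{s:model}

\subsection{Model Description}\label{ss:model}

A channel of unit capacity serves $M\ge2$ users. Packets reach user $i$ according to a Poisson process of rate $\lambda_i>0$ and wait in an infinite FIFO buffer. Their lengths are i.i.d.\ copies of a random variable $L>0$ with
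\begin{equation}\label{eq:tail}
\lim_{x\to\infty}\frac{\log\Pr[L>x]}{x}=-\mu,\qquad 0<\mu\le\infty .
\end{equation}
Condition \eqref{eq:tail} is assumed throughout. The case $\mu=\infty$ includes bounded packets. Arrivals, lengths and backoff times are mutually independent.

A packet \emph{starts} when it reaches the head of its queue. It is attempted at that instant, also when its predecessor has just been completed. Its length is revealed when it starts, and its \emph{age} is the time since its start. An attempt on an idle channel begins a transmission. A transmission that runs for the whole length of the packet ends in a \emph{departure}. An attempt on a busy channel causes a \emph{collision}: both packets are aborted at once, and the channel becomes idle.

The \emph{counter} of a packet, and of its user, is the number of collisions that the packet has suffered. An empty user has counter $0$. After its $k$th collision a packet waits for an exponential time of rate $\nu_k>0$, its $k$th backoff, and is then attempted again with the same length. Thus a user $i$ that is not transmitting makes attempts at \emph{rate} $\lambda_i$ if it is empty, and at rate $\nu_k$ if its counter is $k\ge1$. \emph{Polynomial backoff} means
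\begin{equation*}
\nu_k=\nu k^{-a},\qquad \nu>0,\quad a>1 .
\end{equation*}

Let $\lambda=\max_i\lambda_i$ and $\rho=\expect L\sum_i\lambda_i$. The users are \emph{identical} if all $\lambda_i$ equal $\lambda$. At time $0$ a packet arrives to an empty system, and the \emph{busy period} $\tau$ is the time until all buffers are empty again. The system is \emph{stable} if $\expect\tau<\infty$, and \emph{unstable} otherwise. A stable system is positive recurrent, and its throughput is $\rho$. For polynomial backoff we put
\begin{equation*}
\theta=\frac a{a+1}\in\Big(\frac12,1\Big),\qquad
\alpha=\frac{\mu}{(a+1)\lambda},\qquad
X=e^{(a+1)\lambda L},
\end{equation*}
and write $L_p,X_p$ for the values that belong to a packet $p$. Then $X$ has a power law tail with exponent $\alpha$, and $\alpha>\theta$ is equivalent to $a\lambda<\mu$. The letters $c,C$ denote positive constants that may change from line to line.

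We often bound a probability from below by \emph{forcing} a sequence of events, whose \emph{costs} are lower bounds on their conditional probabilities. Fix $0<x_0<x_1$ with $\Pr[x_0\le L\le x_1]>0$. Arrivals and retransmissions occur at a bounded total rate. Hence, at cost $cr$, we can force a user of rate $r$ to attempt within time $x_0/2$, before any other arrival or retransmission. We can exclude arrivals and retransmissions for time $s$ at cost $e^{-Cs}$. Unless stated otherwise, a packet that starts during a forced sequence is given a length in $[x_0,x_1]$, at constant cost. A busy channel can be \emph{cleared} with at most one forced attempt. Namely, if at least $x_0$ of the current transmission remains, we force a collision. Otherwise we let the transmission end, and we force a collision with the next packet of that user if there is one.

\subsection{Power Law Bounds}

The first lemma is an unslotted form of the capture effect of \cite{HLR96}.

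\begin{lemma}\label{lem:capture}
Let $\nu_k$ be nonincreasing and summable. There is $c_1>0$ such that the following holds, conditionally on the past, at every departure of any user $i$.
\begin{itemize}
\item[(a)] With probability at least $c_1$, until user $i$ is empty, no other user begins a transmission and no packet of user $i$ collides twice.
\item[(b)] For all $y$ and $m$, with probability at least $c_1-me^{-\lambda_iy}$, the next departure of another user does not come from a packet longer than $y$ in one of the next $m$ attempts of the other users.
\end{itemize}
\end{lemma}

This lemma and all later ones are proved in Section~\ref{s:proofs}.

\begin{proposition}\label{prop:lower}
Let $\nu_k$ be nonincreasing and summable, and let $\mu<\infty$. As $k\to\infty$, with probability at least $k^{-(M-1)\mu/\lambda-o(1)}$, the busy period contains a packet that starts before time $C$, collides at least $k$ times, and reaches age $ck/\nu_{\lceil k/2\rceil}$. In particular, for polynomial backoff,
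\begin{equation}\label{eq:lower}
\Pr[\tau>t]\ge t^{-(M-1)\alpha-o(1)} .
\end{equation}
\end{proposition}

\begin{proof}
Assume that $\lambda_M=\lambda$, and define $y$ by $e^{\lambda y}=2Mk/c_1$. Let users $1,\dots,M-1$ in turn receive a packet longer than $y$, and force user $M$ to collide with each of them. Then force a departure of user $M$. This takes bounded time and costs $c\,\Pr[L>y]^{M-1}=k^{-(M-1)\mu/\lambda-o(1)}$.

By Lemma~\ref{lem:capture}(b), with probability at least $c_1/2$ the next $Mk$ attempts of the long packets all fail. One of these packets then completes $k$ backoffs. With probability tending to one, for each long packet the backoffs numbered $\lceil k/2\rceil,\dots,k$ add up to at least $ck/\nu_{\lceil k/2\rceil}$. For polynomial backoff this quantity is of order $k^{a+1}$, which gives \eqref{eq:lower}.
\end{proof}

\subsection{Sample Path Estimates}\label{ss:path}

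In this subsection the backoff is polynomial and $\rho<1$. We observe the system up to a large time $n$. Fix $b\in(1/(a+1),1/2)$, which is possible since $a>1$, and put
\begin{equation*}
j=\lceil(\log n)^b\rceil,\qquad \ell=j^{a+1},\qquad \omega=j^j,\qquad
k_0=\lceil\ell^{1+5/(a-1)}\rceil,\qquad D=\ell^2k_0^{a+1}.
\end{equation*}
Then $e^{-c\ell}$ decays faster than any power of $n$, every power of $\log n$ is $o(\omega)$, and $\log^2\omega=o(\log n)$.

We write $A\lesssim B$ if $A\le\omega^CB$ for large $n$, where $C$ does not depend on $n$ or on the intervals, packets and scales involved. In particular, $\ell,k_0,D\lesssim1$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-s})$ for every $s$. By Doob's inequality, w.o.p.\ the conditional probability of such a complement stays below $n^{-2}$ at all times. We may therefore use statements that hold w.o.p.\ when we estimate conditional probabilities of larger order.

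A user, or its head packet, is \emph{awake} if its counter is at most $k_0$, and \emph{asleep} otherwise. Empty users are awake. A time is \emph{crowded} if at least two users are awake. For an interval $I$, let
\begin{equation*}
Z(I)=\text{the number of unit intervals $[s,s+1)$, $s\in\mathbb Z$, that contain a crowded time of }I .
\end{equation*}
This is the central quantity of our analysis.

While the channel is idle, a packet $p$ with counter $k\ge1$ begins a successful transmission at rate $h_p=\nu_ke^{-RL_p}$, where $R$ is the total rate of the other users. Put $h_p=0$ at all other times. If the outcome of each transmission is revealed when it begins, then $\int h_p$ is the compensator of a process with at most one jump. Hence the integral of $h_p$ from any stopping time exceeds $z$ with probability at most $e^{-z}$. Also, the probability that the jump occurs while this integral is at most $z$ is at most $z$.

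\begin{lemma}\label{lem:regular}
Fix $\eta>0$. W.o.p.\ the following holds on $[0,n^2]$.
\begin{itemize}
\item[(i)] All lengths are at most $\ell$. Every unit interval contains $O(\ell)$ arrivals, attempts and departures.
\item[(ii)] An interval of length $u\ge\ell$ contains $(1\pm\eta)\lambda_iu$ arrivals to user $i$. Any $m\ge\ell$ consecutive packets of a user have total length $(1\pm\eta)m\expect L$.
\item[(iii)] A $k$th backoff lasts at most $\ell k^a$. Any $m\ge\ell$ consecutive backoffs of a packet last at least $cm^{a+1}$ in total. An interval of length $2\ell k^a$ contains $O(\ell)$ attempts with counter at least $k$.
\item[(iv)] A head packet with counter $k$ and age $A$, in a queue of $q$ packets, satisfies $(1+k)^{a+1}\lesssim1+A\lesssim(1+k)^{a+1}$ and $1+A\lesssim q$. A packet collides $\lesssim(1+u)^{1-\theta}$ times in an interval of length $u$. A user that has had no departure for $D$ time units is asleep.
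\item[(v)] The smallest counter never exceeds $2k_0$.
\item[(vi)] Every packet satisfies $\int h_p\le\ell$.
\end{itemize}
\end{lemma}

We refer to these statements as (i)--(vi).

\begin{lemma}\label{lem:trials}
Let $(\mathcal G_m)$ be a filtration, $A_m\in\mathcal G_{m+1}$ and $p_m=\Pr[A_m\mid\mathcal G_m]$. Except with probability $2n^6e^{-\ell}$, the sums over every block of consecutive indices below $n^3$ satisfy
\begin{equation*}
\sum\ind(A_m)\le2\sum p_m+\ell,\qquad \sum p_m\le2\sum\ind(A_m)+2\ell .
\end{equation*}
\end{lemma}

We apply this lemma to \emph{trials at certain times, spaced $d$ apart}. This means that each trial is held at the first such time that is at least $d$ after the preceding trial.

The next lemma shows how two awake users can open the channel for a long packet. Call a state \emph{silent} if the channel is idle and all counters are at least $j$.

\begin{lemma}\label{lem:steer}
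Suppose that all head packets have length at most $\ell$. From a crowded state, with probability $\gtrsim1$, a silent state is reached within time $O(j)$, with no counter increased by more than $O(j)$ and no new head packet longer than $x_1$. From a silent state, with probability $\gtrsim k^{-a}$, a given user with counter $k$ makes the next attempt and completes it within time $O(\ell)$.
\end{lemma}

Call a packet \emph{exposed} if another user is awake just before it starts, or if it collides and another user makes an attempt between its first collision and its departure. A packet that is not exposed collides at most once, and all other users stay asleep while it is at the head. Hence every packet that falls asleep, or is at the head of a queue at a crowded time, is exposed. Let $\mathcal P(I)$ be the set of exposed packets that are at the head of a queue at some time of $I$.

\begin{lemma}\label{lem:exposed}
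Number the packets in the order in which they start, and let $\mathcal G_m$ be the history up to the $m$th start, without the length $L_m$. There are $\mathcal G_m$-measurable weights $w_m\ge0$ such that, for every $x$, the event
\begin{equation}\label{eq:event}
\{\text{packet $m$ is exposed},\ L_m\le\ell,\ X_m\ge x\}
\end{equation}
belongs to $\mathcal G_{m+1}$ and has conditional probability at most $w_m\Pr[X\ge x]$ given $\mathcal G_m$. Moreover, for fixed $0<\alpha'<\min(\alpha,1)$, w.o.p.\ all intervals $I\subset[0,n]$ and all $v\ge1$ satisfy
\begin{align}
\sum_{m\text{ starts in }I}w_m&\lesssim1+Z(I),\label{eq:weight}\\
\sum_{p\in\mathcal P(I)}\min(1,X_p/v)&\lesssim1+Z(I)v^{-\alpha'} .\label{eq:count}
\end{align}
\end{lemma}

For $v=1$, \eqref{eq:count} gives $|\mathcal P(I)|\lesssim1+Z(I)$. The next lemma says that a backlog can persist only because of crowding or long packets. Put $c_0=(1-\rho)/(4\expect L)$.

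\begin{lemma}\label{lem:waste}
W.o.p.\ the following holds for every interval $J\subset[0,n]$ and every set $S$ of users. Suppose that no user outside $S$ has a departure in $J$, that the users of $S$ are never all empty in $J$, and that they hold at most $c_0|J|$ packets at the beginning of $J$. Then
\begin{equation}\label{eq:waste}
|J|\lesssim1+Z(J)+\sum_pX_p ,
\end{equation}
where the sum is over the packets of $S$ that are asleep at some time of $J$. If $S$ contains all users, any $M-2$ terms may be omitted from the sum.
\end{lemma}

Finally, we need a crude bound for emptying a small system and a bound on the number of collisions.

\begin{lemma}\label{lem:empty}
For every $K>0$ there is $C$ such that the following holds for large $V$. From any state with at most $V$ packets, counters at most $V$, and head packets no longer than $K\log V$, the system empties within time $CV$ with probability at least $\exp(-C\log^2V)$.
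\end{lemma}

\begin{lemma}\label{lem:collisions}
Fix $0<\alpha'<\min(\alpha,1)$. W.o.p.\ the number of collisions in every interval $I\subset[0,n]$ is
\begin{equation*}
\lesssim u^{1-\theta}+Z(I)\big(1+u^{1-\theta-\alpha'}\big),\qquad u=1+|I| .
\end{equation*}
\end{lemma}

\section{Stability}\label{s:stability}

We begin with a consequence of Proposition~\ref{prop:lower}. It applies in particular to the rates $\nu_k=\nu2^{-k}$ suggested in \cite{JT09}.

\begin{corollary}\label{cor:exp}
Let $\mu<\infty$. If $\nu_k$ is nonincreasing and $\log(1/\nu_k)/\log k\to\infty$, then the system is unstable for all positive arrival rates.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:lower}, $\expect\tau\ge k^{-C}/\nu_{\lceil k/2\rceil}$ for all large $k$, and the right side is unbounded.
\end{proof}

From now on the backoff is polynomial. The next proposition is the main step toward stability.

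\begin{proposition}\label{prop:crowded}
If $\rho<1$ and $a\lambda<\mu$, then w.o.p.\ $Z([0,t])\le n^{o(1)}t^\theta$ uniformly over all $1\le t\le n$ with $t<\tau$.
\end{proposition}

\begin{proof}
Fix $\theta<\alpha'<\min(\alpha,1)$ and write $Z=Z([0,t])$. Let $Q$ be the number of packets in the system, and let $v_0$ be a large fixed power of $\omega$. We split the crowded times according to the value of $Q$. The constants hidden in $\lesssim$ below do not depend on the choice of $v_0$.

First, consider the times with $v\le Q<2v$, where $v\in\{v_0,2v_0,4v_0,\dots\}$. By (ii), they exist in $[0,t]$ only if $v\le Ct$. Cover those in $[0,t]$ greedily by $N_v$ disjoint intervals of length $2v/c_0$, each beginning at such a time. All of them but the last lie in $[0,t]$. For each such interval $J$, Lemma~\ref{lem:waste} gives
\begin{equation*}
1\lesssim\frac{Z(J)}v+\sum_{p\in\mathcal P(J)}\min(1,X_p/v).
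\end{equation*}
By (iv), all ages are $\lesssim v$ at the beginning of each interval, so a packet is at the head in $\lesssim1$ of them. Summing over the intervals and using \eqref{eq:count}, we obtain
\begin{equation}\label{eq:Nv}
N_v\lesssim1+Zv^{-\alpha'} .
\end{equation}

Now hold trials at the crowded times with $v\le Q<2v$, spaced $2D$ apart. Call a trial at time $\sigma$ successful if the next trial comes after $\sigma+cv$, for a small constant $c$. At time $\sigma$, the user $i$ with the longest queue has at least $v/M$ packets, and its counter is $\lesssim v^{1-\theta}$ by (iv). Since $a(1-\theta)=\theta$, Lemma~\ref{lem:steer} gives a departure of $i$ before $\sigma+D$ with probability $\gtrsim v^{-\theta}$. By Lemma~\ref{lem:capture}(a), with probability at least $c_1$ no other user then departs until $i$ is empty. By (ii), this is later than $\sigma+cv$. In that case all other users are asleep during $[\sigma+2D,\sigma+cv]$ by (iv), and the trial succeeds.

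Thus each trial succeeds with probability $\gtrsim v^{-\theta}$, while an interval of length $2v/c_0$ contains $O(1)$ successful trials. By Lemma~\ref{lem:trials}, it contains $\lesssim v^\theta$ trials. Together with \eqref{eq:Nv}, this shows that the times with $v\le Q<2v$ contribute
\begin{equation}\label{eq:Zv}
\lesssim v^\theta+Zv^{\theta-\alpha'}
\end{equation}
to $Z$.

Next, consider the times with $Q<v_0$, and put $V=v_0^2$. By (iv), all counters are then at most $V$. Suppose in addition that all head packets have $X_p<V^{1/\alpha'}$, so that their lengths are $O(\log V)$. By Lemma~\ref{lem:empty}, the system empties within time $CV$ with probability at least $\exp(-C\log^2V)=n^{-o(1)}$. Hold trials of this event at such times, spaced $CV$ apart. Only the last trial before $\tau$ can succeed. By Lemma~\ref{lem:trials}, these times contribute at most $n^{o(1)}$ to $Z$.

At any other crowded time with $Q<v_0$, some exposed head packet has $X_p\ge V^{1/\alpha'}$ and age $\lesssim v_0$. By \eqref{eq:count}, there are $\lesssim1+Z/V$ such packets. They contribute $\lesssim v_0+Z/v_0$ to $Z$.

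Adding these bounds to the sum of \eqref{eq:Zv} over $v$ yields
\begin{equation*}
Z\le n^{o(1)}t^\theta+\omega^CZ\big(v_0^{-1}+v_0^{\theta-\alpha'}\big).
\end{equation*}
Since $\alpha'>\theta$, we can choose $v_0$ so that the last term is at most $Z/2$.
\end{proof}

\begin{theorem}\label{thm:busy}
For polynomial backoff with $\rho<1$ and $a\lambda<\mu$,
\begin{equation*}
\lim_{t\to\infty}\frac{\log\Pr[\tau>t]}{\log t}=-\frac{(M-1)\mu}{(a+1)\lambda}.
\end{equation*}
\end{theorem}

\begin{proof}
The \emph{lower bound} is \eqref{eq:lower}, and none is needed if $\mu=\infty$.

For the \emph{upper bound}, fix $\theta<\alpha_1<\alpha$ and $\theta<\alpha'<\min(\alpha,1)$. Take $\delta>0$ so small that $s_0=\alpha_1\delta/(\alpha_1-\theta)<1$. Let $\Gamma$ consist of the points $1,1-\delta,1-2\delta,\dots$ that are at least $s_0$. Finally, take $\epsilon>0$ with $\alpha'(s_0-\epsilon)>\theta s_0$.

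We claim that, w.o.p., if $\tau>n$ then for every $s\in\Gamma$ there are $M-1$ exposed packets $p$ with
\begin{equation}\label{eq:witness}
L_p\le\ell,\qquad X_p\ge n^{s-\epsilon},\qquad \sum_{m\le p}w_m\le n^{\theta s+\epsilon}.
\end{equation}
Put $t=n^s$ and $v=n^{s-\epsilon}$, so that $t^\theta\le v^{\alpha'}$. By \eqref{eq:weight} and Proposition~\ref{prop:crowded}, the last condition in \eqref{eq:witness} holds for all packets that start by time $t$. Suppose that at most $M-2$ packets of $\mathcal P([0,t])$ have $X_p\ge v$. Omit them in Lemma~\ref{lem:waste}, and apply \eqref{eq:count} and Proposition~\ref{prop:crowded} to the rest. This gives
\begin{equation*}
t\lesssim Z([0,t])+v\big(1+Z([0,t])v^{-\alpha'}\big)\le n^{o(1)}v,
\end{equation*}
which is false for large $n$. The claim follows.

Select $M-1$ such packets for every $s\in\Gamma$. For a selected packet $p$, let $s_p$ and $s_p'$ be the smallest and the largest $s$ for which it was selected. Since $|\Gamma|\ge(1-s_0)/\delta$,
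\begin{equation}\label{eq:cover}
\sum_p(s_p'-s_p+\delta)\ge(M-1)(1-s_0).
\end{equation}
List the pairs $(s_p,s_p')$ in the order in which the packets start. The number of possible lists does not depend on $n$.

Fix a list. For each of its pairs $(s,s')$ in turn, look for the first exposed packet $p$, after the one found for the preceding pair, that has $L_p\le\ell$, $X_p\ge n^{s'-\epsilon}$ and $\sum_{m\le p}w_m\le n^{\theta s+\epsilon}$. If the list occurs, all of these searches succeed. By Lemma~\ref{lem:exposed}, given that the earlier searches succeeded, the current one succeeds with probability at most
\begin{equation*}
n^{\theta s+\epsilon}\,\Pr[X\ge n^{s'-\epsilon}]\le Cn^{\theta s-\alpha_1s'+(1+\alpha_1)\epsilon}
\le Cn^{-\alpha_1(s'-s+\delta)+(1+\alpha_1)\epsilon}.
\end{equation*}
The last step uses $(\alpha_1-\theta)s\ge\alpha_1\delta$. Multiplying these bounds and using \eqref{eq:cover}, we obtain
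\begin{equation*}
\varlimsup_{n\to\infty}\frac{\log\Pr[\tau>n]}{\log n}\le-(M-1)\alpha_1(1-s_0)+M|\Gamma|(1+\alpha_1)\epsilon .
\end{equation*}
Let $\epsilon\to0$, then $\delta\to0$, and then $\alpha_1\to\alpha$.
\end{proof}

The condition $a\lambda<\mu$ in Theorem~\ref{thm:busy} is not an artifact of the proof. On its other side, one long packet can do the work of $M-1$.

\begin{proposition}\label{prop:unstable}
For identical users with $\rho<1$ and $a\lambda>\mu$, we have $\expect\tau^s=\infty$ for every $s>\alpha$.
\end{proposition}

\begin{proof}
Here $\alpha<\theta$, and we may assume that $s<1$. Fix $0<\alpha'<\alpha<\beta<\min(s,\theta)$ with $\beta-\alpha'<2\theta-1$. We prove by induction on $m=1,\dots,M$ that, w.o.p.,
\begin{equation}\label{eq:induction}
Z(I)\lesssim(1+|I|)^\beta\quad\text{for every interval $I\subset[0,n]$ in which at most $m$ users have departures.}
\end{equation}
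This suffices. Indeed, if $\expect\tau^s<\infty$, then by the Marcinkiewicz--Zygmund law the first $n^s$ busy and idle periods take time $o(n)$ almost surely. The system is then empty, and hence crowded, for at least $cn^s$ time units of $[0,n]$. This contradicts \eqref{eq:induction} with $m=M$.

For $m=1$, (iv) gives $Z(I)\le D+2$. Assume \eqref{eq:induction} for some $m<M$. By Lemma~\ref{lem:collisions} and the choice of $\alpha'$ and $\beta$, there is $0<\delta<\theta$ such that each interval $I$ in \eqref{eq:induction} contains
\begin{equation}\label{eq:fewcoll}
\lesssim(1+|I|)^{\theta-\delta}\quad\text{collisions.}
\end{equation}
Fix a set $S$ of $m+1$ users and a power of two $1\le t\le2n$. Let $H$ be a large fixed power of $\omega$, and define $y\le x$ by
\begin{equation*}
e^{\lambda y}=H^2,\qquad e^{\lambda x}=H^2t^{1-\theta}.
\end{equation*}

We construct trials that try to trap one more user. A trial begins at the first time, after the end of the preceding trial, at which two users $i,g\in S$ are awake. Its \emph{first stage} succeeds if, within time $D$, user $g$ has a departure at which user $i$ holds a packet with length in $(x,\ell]$, and every remaining user has a head packet longer than $y$ or a counter at least $H$. Otherwise the trial ends after time $D$. After a successful first stage, the \emph{second stage} begins at the time $\sigma$ of that departure. It fails when user $i$ departs. It succeeds if, before that, a user outside $S$ departs or time $\min(\sigma+t,n)$ is reached.

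\emph{The first stage succeeds with probability $\gtrsim t^{-\beta}$.} Reach a silent state by Lemma~\ref{lem:steer}. Take in turn each user other than $g$ whose counter is below $H$. User $i$ is one of them. Let this user depart by Lemma~\ref{lem:steer}, force an arrival if it is then empty, and give its next packet a length in $(y,\ell]$, or in $(x,\ell]$ for user $i$. Force $j$ collisions between this packet and user $g$, which restores a silent state. Finally, let $g$ depart. The counter of $g$ stays below $k_0+O(j)$, so the whole sequence costs $\gtrsim\Pr[x<L\le\ell]$. This is $\gtrsim t^{-\beta}$ by \eqref{eq:tail}, because $\beta>\alpha$.

\emph{The second stage succeeds with probability at least $c_1/2$.} During $[\sigma,\sigma+H]$, with probability $1-o(1)$, there are at most $2M\nu H$ retransmissions, and none has a counter of $H$ or more. By Lemma~\ref{lem:capture}(b) for user $g$, with probability at least $c_1-o(1)$ no user except $g$ departs in this interval. A later departure of the packet $p$ of user $i$ begins its transmission after $\sigma+H/2$. It is therefore enough to show that, w.o.p., the integral of $h_p$ from $\sigma+H/2$ to the end of the stage is $o(1)$.

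Consider the part of the stage in $[\sigma+u,\sigma+2u]$, where $H/2\le u\le t$. By (iv), the rate of $p$ is $\lesssim u^{-\theta}$ there. While some user is empty, $h_p\lesssim u^{-\theta}e^{-\lambda x}$. A period in which the channel is idle and no user is empty begins with a collision, and it lasts $\lesssim1$ by (iii) and (v). Only the $m$ users of $S\setminus\{i\}$ can depart inside the stage. By \eqref{eq:fewcoll}, these periods thus have total length $\lesssim u^{\theta-\delta}$. Summing over $u=H/2,H,2H,\dots$, we get
\begin{equation*}
\int h_p\lesssim\sum_u\big(u^{1-\theta}e^{-\lambda x}+u^{-\delta}\big)\lesssim H^{-2}+H^{-\delta}.
\end{equation*}
The hidden constant does not depend on $H$, so the integral is $o(1)$ if $H$ is a large enough power of $\omega$.

Now let $I$ be an interval of length less than $t$ in which only users of $S$ depart. Every second stage that lies in the interior of $I$ fails. By Lemma~\ref{lem:trials}, $I$ meets $O(\ell)$ second stages, and hence $\lesssim t^\beta$ first stages. After the first $D$ time units of $I$ the users outside $S$ are asleep, so every later crowded time belongs to a trial. A first stage contributes $\lesssim1$ to $Z(I)$. A second stage contributes $\lesssim t^\beta$ by the induction hypothesis. Hence $Z(I)\lesssim t^\beta$. A union bound over $S$ and $t$ proves \eqref{eq:induction} for $m+1$.
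\end{proof}

We can now state the stability condition.

\begin{theorem}\label{thm:main}
Consider polynomial backoff with exponent $a>1$ under condition \eqref{eq:tail}. If $\rho\ge1$, the system is unstable. Let $\rho<1$.
\begin{itemize}
\item[(a)] If $M=2$, the system is stable when $(a+1)\lambda<\mu$ and unstable when $(a+1)\lambda>\mu$.
\item[(b)] If $M\ge3$, the system is stable when $a\lambda<\mu$. For identical users, it is unstable when $a\lambda>\mu$.
\end{itemize}
\end{theorem}

\begin{remark}
For $M\ge3$ identical users, the transition at $a\lambda=\mu$ is discontinuous. Just below it, $\tau$ has finite moments of all orders less than $(M-1)\theta$. Just above it, the moment of order $\theta<1$ is already infinite.
\end{remark}

\begin{remark}
If $\mu=\infty$, the system is stable at every load below one, and by Theorem~\ref{thm:busy} all moments of $\tau$ are finite. This is an unslotted counterpart of the stability theorem of \cite{HLR96}.
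\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The busy period is at least that of the work conserving $M/G/1$ queue with the same input, which has infinite mean if $\rho\ge1$. Let $\rho<1$. For $M=2$, Theorem~\ref{thm:busy} gives $\expect\tau<\infty$ if $\alpha>1$, and \eqref{eq:lower} gives $\expect\tau=\infty$ if $\alpha<1$. For $M\ge3$ and $\alpha>\theta$, we have $(M-1)\alpha>2\theta>1$, so Theorem~\ref{thm:busy} gives stability. The last assertion is Proposition~\ref{prop:unstable} with $s=1$.
\end{proof}

\section{Approximation of the Steady State Distributions}\label{s:steady}

Consider a typical packet in a stable system. Let $N$ be its number of attempts, $T$ the time from its start to its departure, and $W$ the time from its arrival to its departure. By regeneration, the probability of an event for this packet is the mean number of packets in a busy period for which the event occurs, divided by the mean number of all packets in a busy period. The latter is finite by Wald's identity.

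\begin{theorem}\label{thm:steady}
Consider polynomial backoff with $\rho<1$. Assume that $a\lambda<\mu$ if $M\ge3$, and that $(a+1)\lambda<\mu$ if $M=2$. Then
\begin{gather*}
\lim_{k\to\infty}\frac{\log\Pr[N>k]}{\log k}=-\frac{(M-1)\mu}{\lambda},\qquad
\lim_{t\to\infty}\frac{\log\Pr[T>t]}{\log t}=-\frac{(M-1)\mu}{(a+1)\lambda},\\
\lim_{t\to\infty}\frac{\log\Pr[W>t]}{\log t}=1-\frac{(M-1)\mu}{(a+1)\lambda}.
\end{gather*}
\end{theorem}

\begin{proof}
Put $\gamma=(M-1)\alpha>1$. If $\mu=\infty$, only the upper bounds are needed, and $\gamma$ may be any large number.

We start with the \emph{upper bounds}. A busy period contains at most $(M\tau/t)\ind(\tau>t)$ packets with $T>t$. Hence $\Pr[T>t]\le t^{-\gamma+o(1)}$ by Theorem~\ref{thm:busy}. The first $k$ backoffs of a packet add up to at least $ck^{a+1}$, except with probability $e^{-ck}$. Therefore $\Pr[N>k]\le\Pr[T\ge ck^{a+1}]+e^{-ck}$, which gives the bound for $N$.

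A packet with $W>t$ belongs to a busy period longer than $t$. Let $A(u)$ be the number of arrivals in $[0,u]$. Summing over $u=t,2t,4t,\dots$ and using the Chernoff bound for $A(2u)$, we obtain
\begin{equation*}
\Pr[W>t]\le C\sum_u\expect\big[A(2u)\ind(\tau>u)\big]\le C\sum_u\big(u\Pr[\tau>u]+e^{-cu}\big)\le t^{1-\gamma+o(1)}.
\end{equation*}

The \emph{lower bounds} for $N$ and $T$ follow directly from Proposition~\ref{prop:lower}. By the same proposition, with probability at least $t^{-\gamma-o(1)}$ the busy period contains a packet that starts before time $C$ and reaches age $2t$. Except with probability $e^{-ct}$, every user receives at least $ct$ packets during $[C,t]$. Those that queue behind the trapped packet have $W>t$. Hence $\Pr[W>t]\ge t^{1-\gamma-o(1)}$.
\end{proof}

\begin{example}[Exponential packets]
Take identical users and exponential lengths, so that $\lambda=\rho\mu/M$. By Theorem~\ref{thm:main}, the supremum of the stable loads is $\min(1,M/a)$ for $M\ge3$, and $2/(a+1)$ for $M=2$. Below it, $T$ has exponent $M(M-1)/((a+1)\rho)$. Quadratic backoff therefore has capacity $2/3$ with two users. With three or more users it has capacity one, and $\expect W<\infty$ at every load below one. With ten users, the exponent of $W$ exceeds $29$ at every such load.
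\end{example}

\section{Concluding Remarks and Further Extensions}\label{s:conclusion}

For packets with an exponential tail and identical users, we have located the stability threshold of superlinear polynomial backoff and computed its power law exponents below that threshold. Within this family, the balance between tails and throughput raised in \cite{JT09} has a simple form. Lowering $a$ toward one never reduces the capacity and improves the delay exponents, while superpolynomial backoff has no capacity at all. These statements concern thresholds and exponents. The constants, and hence the mean delay, may still be large, because high throughput is obtained by letting one user hold the channel for long periods.

Several questions remain. We have not treated the critical cases $a\lambda=\mu$ for $M\ge3$ and $(a+1)\lambda=\mu$ for $M=2$. For $M\ge3$ users with unequal rates, we proved that $\rho<1$ and $a\max_i\lambda_i<\mu$ suffice, but not that the second condition is sharp. Our proofs use $a>1$ in an essential way. They also use the immediate abortion of colliding packets, and it would be interesting to know whether the thresholds change when such packets are sent to their end.

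\section{Proofs of the Lemmas}\label{s:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:capture}]
Give infinite length to the packets of all users other than $i$. This modified system agrees with the true one until the first departure of another user. In the modified system, let $G$ be the event that no other user ever makes an attempt while user $i$ has counter $1$. On $G$, no packet of $i$ collides twice, and the other users begin transmissions only while $i$ is empty. A transmission that begins while $i$ is empty lasts longer than $y$ with probability at most $e^{-\lambda_iy}$. Hence both assertions follow from $\Pr[G]\ge c_1$, which we now prove.

Let $r_g$ be the rate of user $g$, and let $R=\sum_{g\ne i}r_g$. Let $\expect^*$ refer to the modified system in which the attempts of the other users, including arrivals to empty ones, are suppressed while $i$ has counter $1$. Let $\Phi$ be the integral of $R$ over these times. By Jensen's inequality,
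\begin{equation*}
\Pr[G]=\expect^*e^{-\Phi}\ge e^{-\expect^*\Phi}.
\end{equation*}
Let $\mathcal A$ be the set of times at which $i$ has counter $0$ and no other user is transmitting. The mean of $\int_{\mathcal A}r_g^2$ is the mean sum of $r_g$ over the attempts that $g$ makes at these times. User $g$ attempts at most once with each value of its counter. Therefore
\begin{equation}\label{eq:square}
\expect^*\int_{\mathcal A}R^2\le M\sum_{g\ne i}\expect^*\int_{\mathcal A}r_g^2\le M^2\Big(\lambda+\sum_k\nu_k\Big).
\end{equation}

A packet of $i$ that collides contributes $R'(B+L)$ to $\Phi$, where $B$ is its first backoff and $R'$ is the value of $R$ after the collision. A collision increases $R$ by at most a constant factor, since the only possible increase of a rate is from $\lambda_g$ to $\nu_1$.

Suppose that the packet starts on an idle channel. Given its length, it collides with probability at most $RL$. Its mean contribution is thus at most $CR^2\,\expect[L(1/\nu_1+L)]\le CR^2$. Since $R$ is bounded, its first transmission contributes at least $cR^2$ to the mean of $\int_{\mathcal A}R^2$.

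Suppose instead that it starts on a busy channel. It then aborts a transmission that began from a state in $\mathcal A$. Its mean contribution is at most $CR$, with $R$ evaluated in that state. Such transmissions begin at rate at most $R$, and each is aborted only once.

Summing both cases over all packets gives $\expect^*\Phi\le C\,\expect^*\int_{\mathcal A}R^2$. By \eqref{eq:square}, this is bounded uniformly in the initial state.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:regular}]
W.o.p.\ there are $O(n^2)$ arrivals and retransmissions in $[0,n^2]$. By \eqref{eq:tail}, $L$ has an exponential moment. For a single packet, block of packets or interval with integer endpoints, the bound on the lengths and each assertion of (ii) and (iii) fail with probability at most $Ce^{-c\ell}$, by the Chernoff bound. For (iii), note that at least half of any $m$ consecutive backoffs have mean at least $cm^a$, and that attempts with counter at least $k$ occur at rate at most $M\nu k^{-a}$. A union bound proves these assertions.

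In the same way, a unit interval contains $O(\ell)$ arrivals and retransmissions. It contains $O(\ell)$ departures by (ii). Every first attempt coincides with an arrival or a departure, so (i) follows.

A packet with counter $k$ has completed at least $k-1$ backoffs, and its age is at most $\ell k^{a+1}+(k+1)\ell$. All packets that arrived to its user since its start are still in the queue. Together with (ii) and (iii), these facts give (iv).

While all users are asleep, a transmission succeeds with probability at least $\exp(-M\nu k_0^{-a}\ell)\ge1/2$. Hence w.o.p.\ every such period contains at most $\ell$ collisions. The user that fell asleep last then has counter at most $k_0+1+\ell$, which gives (v). Finally, (vi) fails for a given packet with probability at most $e^{-\ell}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:trials}]
For a fixed first index, the processes
\begin{equation*}
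\exp\Big(\sum\ind(A_m)-(e-1)\sum p_m\Big),\qquad
\exp\Big((1-e^{-1})\sum p_m-\sum\ind(A_m)\Big)
\end{equation*}
are supermartingales. Apply Markov's inequality at level $e^\ell$ and sum over the blocks.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:steer}]
Let $i$ and $g$ be awake. Clear the channel, using one of them that is not transmitting. Both now have counter at most $k_0+1$. If $i$ holds a packet shorter than $x_0$, force its departure. After forcing an arrival or a retransmission if necessary, user $i$ begins to transmit a packet of length at least $x_0$.

Force this packet to collide $j$ times with each other user whose counter is now at most $k_0+1$. There is at least one such user, namely $g$, so the resulting state is silent. We have forced $O(j)$ attempts, each taking bounded time and costing at least $ck_0^{-a}\ge j^{-C}$. The total cost is at least $\omega^{-C}$.

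In a silent state, force the given user to attempt, at cost $ck^{-a}$. No other user interrupts it with probability at least $\exp(-M\nu j^{-a}\ell)=e^{-M\nu j}\ge1/\omega$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:exposed}]
Let $\kappa$ be the smallest counter of the other users just before the $m$th start. If $\kappa\le k_0$, the packet is exposed, and we put $w_m=1$.

Let $\kappa>k_0$. Then no user is empty, so the next start requires a departure. If another user departs first, it has made an attempt after the first collision of packet $m$. Hence exposure is decided by the next start. Until then, the total rate of the other users is at most $R=M\nu\kappa^{-a}$. Given a length of at most $\ell$, a packet that starts on an idle channel collides with probability at most $R\ell$. After a first collision, it becomes exposed with probability at most $R(1/\nu+\ell)$. We can therefore take
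\begin{equation*}
w_m=C\ell^2\kappa^{-2a}\ \text{ if the channel is idle},\qquad w_m=C\ell\kappa^{-a}\ \text{ if it is busy}.
\end{equation*}

Let $w(I)$ denote the left side of \eqref{eq:weight}. By (i), the starts with $\kappa\le k_0$ contribute at most $C\ell(1+Z(I))$ to it. Charge any other start to a sleeping packet $p\in\mathcal P(I)$ whose counter is $\kappa$. By (i) and (iii), $p$ has a given counter $k$ for time at most $2\ell k^a$. This period contains $O(\ell^2k^a)$ starts. Only $O(\ell)$ of those with $\kappa=k$ find the channel busy, by (iii), since each of them aborts a different transmission with counter at least $k$. The total charge of $p$ is thus at most
\begin{equation*}
C\ell^4\sum_{k>k_0}k^{-a}\le C\ell^4k_0^{1-a}\le C/\ell .
\end{equation*}
Hence $w(I)\le C\ell(1+Z(I))+C|\mathcal P(I)|/\ell$. On the other hand, Lemma~\ref{lem:trials} gives $|\mathcal P(I)|\le M+2w(I)+\ell$. These two inequalities imply \eqref{eq:weight}.

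Now apply Lemma~\ref{lem:trials} to the events \eqref{eq:event}, for each of the $O(\ell)$ powers of two $1\le x\le e^{(a+1)\lambda\ell}$. It shows that $\lesssim1+Z(I)x^{-\alpha'}$ packets of $\mathcal P(I)$ have $X_p\ge x$. Since $\min(1,X_p/v)\le\sum_{x\le v}(2x/v)\ind(X_p\ge x)$, we obtain \eqref{eq:count}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:waste}]
Put $u=|J|$. We may assume that $u\ge\omega$. Only packets of $S$ depart in $J$. By (ii) with small $\eta$ and the choice of $c_0$, their total length is at most $(1+\rho)u/2$. Hence, for at least $cu$ time units of $J$, the channel is idle or carries a transmission that is aborted in $J$. We bound this time from above.

Let $P$ be the set of packets that are kept in the sum in \eqref{eq:waste}. For $p\in P$, let $k_p$ be its largest counter in $J$. The packets of one user are at the head during disjoint periods, and by (iv) the packets of $S$ have age $\lesssim u$ at the beginning of $J$. A sleeping packet has age at least $1$ by (iii). Thus (iv) gives
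\begin{equation}\label{eq:ages}
\sum_{p\in P}k_p^{a+1}\lesssim u .
\end{equation}
At most $M$ packets outside $P$ are asleep in $J$, and each collides $\lesssim u^{1-\theta}$ times there. By (i), there are $\lesssim1+Z(J)$ collisions between awake users. The number of collisions in $J$ is therefore
\begin{equation}\label{eq:coll}
\lesssim Z(J)+u^{1-\theta}+\sum_{p\in P}k_p .
\end{equation}
An aborted transmission lasts at most $\ell$, and a backoff of an awake user lasts at most $\ell k_0^a$. So \eqref{eq:coll} also bounds the time taken by aborted transmissions, the time during which an awake user is in backoff, and the crowded time.

At the remaining idle times, at most one user is awake, and that user is empty. Since $S$ is not empty, some packet of $S$ is asleep. If $S$ contains all users, at least $M-1$ of its packets are asleep. In either case some $p\in P$ is asleep, and
\begin{equation*}
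h_p\ge\nu k_p^{-a}\exp\big(-(\lambda+M\nu k_0^{-a})L_p\big)\ge ck_p^{-a}X_p^{-(1-\theta)} .
\end{equation*}
By (vi), a packet $p$ can play this role for time $\lesssim k_p^aX_p^{1-\theta}$. Collecting the bounds, and using H\"older's inequality with \eqref{eq:ages}, we get
\begin{equation*}
u\lesssim Z(J)+u^{1-\theta}+\sum_{p\in P}k_p^aX_p^{1-\theta}
\lesssim Z(J)+u^{1-\theta}+u^\theta\Big(\sum_{p\in P}X_p\Big)^{1-\theta}.
\end{equation*}
One of the three terms on the right is thus $\gtrsim u$, and each case gives \eqref{eq:waste}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:empty}]
Clear the channel, at cost $V^{-C}$. We then proceed in rounds. A round begins with an idle channel, $q\le V+1$ packets, counters at most $2V$, and head packets no longer than $K\log V$. Let $i$ be the user with the longest queue, of size $q_i\ge q/M$. Force a departure of $i$, with no arrivals in the meantime. This costs $V^{-C}$ and takes time $O(\log V)$. The round ends when $i$ is empty.

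The event of Lemma~\ref{lem:capture}(a) has probability at least $c_1$. The following events concern the next $Cq$ time units and have probability tending to one as $q\to\infty$, uniformly in the state.
\begin{itemize}
\item The numbers of arrivals and the partial sums of the new lengths of user $i$ stay within $o(q)$ of their means.
\item The new lengths and the first backoffs of user $i$ are at most $\log^2q$.
\item The other users make at most $\sqrt q$ attempts before one of them departs. Here we use $a+1>2$.
\item The first packet of each other user that is now empty is no longer than $K\log V$.
\end{itemize}
If $q$ exceeds a constant $q_*$, all these events and that of Lemma~\ref{lem:capture}(a) occur together with probability at least $c_1/2$. User $i$ then loses at most $2\sqrt q\log^2q=o(q)$ time units to collisions. It therefore empties after a time $u=(q_i+\lambda_iu)\expect L+o(q)$, which is of order $q$. At that time the channel is idle, the counters have grown by at most $\sqrt q$, and the number of packets has changed by
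\begin{equation*}
(\rho-1)u/\expect L+o(q)\le-cq .
\end{equation*}

Thus $q$ decreases geometrically, and the counters remain below $2V$. After $O(\log V)$ rounds, of total duration $O(V)$ and total cost $\exp(-C\log^2V)$, at most $q_*$ packets remain. We force their departures at cost $V^{-C}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:collisions}]
We show that, for every $v\ge1$, the number of packets that are asleep and have age at least $v$ at some time of $I$ is
\begin{equation}\label{eq:late}
\lesssim1+Z(I)v^{-\alpha'} .
\end{equation}
This implies the lemma. Indeed, there are $\lesssim1+Z(I)$ collisions between awake users. By (iv), a sleeping packet whose largest age in $I$ lies in $[v,2v)$ collides $\lesssim\min(v,u)^{1-\theta}$ times in $I$. It remains to multiply by \eqref{eq:late} and sum over the powers of two $v\le n$.

Let $C_1$ be a large constant. For $v\le\omega^{C_1+1}$, \eqref{eq:late} follows from $|\mathcal P(I)|\lesssim1+Z(I)$. Let $v$ be larger. All but $M$ of the packets in question depart in $I$, and we call their departures \emph{late}. Call an open interval $J$ \emph{calm} if
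\begin{equation*}
Z(J)+\sum_pX_p\le v\,\omega^{-C_1},
\end{equation*}
where the sum is over the exposed packets that start or depart in $J$. Scan $I$ from left to right, and make a cut whenever this bound would be exceeded. By \eqref{eq:count}, there are $\lesssim1+Z(I)v^{-\alpha'}$ cuts. It thus suffices to show that a calm interval $J$ contains $\lesssim1$ late departures.

Let $S$ be the set of users with a departure in $J$. We use induction on $|S|$, noting that subintervals of a calm interval are calm. If $|S|\le1$, then $Z(J)\le D+2$ by (iv), and so $|\mathcal P(J)|\lesssim1$.

Let $|S|\ge2$, and let $Q_S$ be the number of packets held by $S$. Every packet of $S$ that is asleep in $J$ is exposed, and it starts or departs in $J$. If $C_1$ is large, Lemma~\ref{lem:waste} therefore shows that no subinterval of $J$ of length at least $cv$ satisfies the hypotheses of that lemma for $S$.

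By (ii), $Q_S\ge cv$ just before a late departure. Fix a power of two $q\ge cv/2$, and let $s<s'$ be times in $J$ with $q\le Q_S<2q$. Then $Q_S$ does not vanish between them. Otherwise, by (ii), the interval from the end of its last zero period to $s'$ would have length at least $cq$, and it would satisfy the hypotheses of Lemma~\ref{lem:waste}. It follows that $s'-s\le2q/c_0$, since otherwise $[s,s']$ would satisfy them.

Hence the times in $J$ with $q\le Q_S<2q$ are covered by $O(1)$ closed intervals of length $c'q$, each beginning at such a time. At the beginning of each, some user $i\in S$ has at least $q/M$ packets. By (ii), this user is never empty in the interval if $c'$ is small.

For user $i$, consider trials that begin at one of its departures, succeed when it empties, and fail when another user departs first. Each trial begins at the first departure of $i$ after the preceding trial has ended. By Lemmas~\ref{lem:capture}(a) and~\ref{lem:trials}, w.o.p.\ there are never more than $O(\ell)$ consecutive failures. So the part in $J$ of each covering interval splits into $O(\ell)$ pieces, in each of which either only $i$ departs or $i$ does not depart. Fewer than $|S|$ users depart in a piece, and by induction it contains $\lesssim1$ late departures. Since there are $O(\log n)$ values of $q$, the induction is complete.
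\end{proof}

\end{document}
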